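Claude

*Autonomous unpublished manuscript*

*Article*

# How Elastic Is the Elastic Information Bottleneck? A Sharp Noise Bound and a Poisson–Dirichlet Law

**Abstract:** The elastic information bottleneck (EIB) connects the deterministic information bottleneck (DIB, $\alpha=0$) to the information bottleneck (IB, $\alpha=1$) by rewarding the noise entropy $H(T|X)$ with weight $\alpha$. We ask how random its optimal encoders can be. We prove that $H(T|X)\le\psi(1)-\psi(1-\alpha)$, where $\psi$ is the digamma function, for every source, trade-off parameter and alphabet size. At $\alpha=1/2$ this is two bits, whereas earlier results give only a bound that grows with $I(X;T)$. For high-dimensional Gaussian and Gaussian-smoothed sources, the constant is the exact limit, and the weights of every optimal encoder converge to the Poisson–Dirichlet law $\mathrm{PD}(\alpha,0)$. No random-coding assumption is made. For these sources, the optimal EIB value lies $\log\Gamma(1-\alpha)-\gamma\alpha+o(1)$ below the DIB value, while its distance from the IB value diverges. Moreover, one EIB solution solves every problem with $\alpha<1$, up to $o(1)$, after a change of softmax temperature.

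## 1. Introduction

A bottleneck method looks for a representation $T$ of an input $X$ that is cheap to describe and informative about a target $Y$. IB [1] measures the cost by $I(X;T)$ and usually returns a stochastic encoder. DIB [2] measures it by $H(T)$ and returns a function of $X$. Between them lies the family

$$L_\alpha=H(T)-\alpha H(T|X)-\beta I(Y;T),\qquad 0\le\alpha\le1. \tag{1}$$

Strouse and Schwab [2] introduced (1) to derive the DIB algorithm. Ni, Lan, Liu and Ma [3] named it EIB and proposed it for transfer learning. In their analysis, encoder noise loosens the source generalization bound but reduces the discrepancy between source and target representations, and $\alpha$ balances the two effects.

This raises a basic question: how much noise does a given $\alpha$ produce, and of what kind? The self-consistent equations of [2,3] do not settle it, because an encoder that ignores $X$ and outputs a uniform letter solves them on any alphabet. The Gaussian solution of IB [4] concerns only $\alpha=1$.

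The best previous estimate we know follows from the strong functional representation lemma [5]. It bounds $H(T|X)$ by roughly $\log I(X;T)/(1-\alpha)$. Li [6] recently found the optimal form of that lemma, and its logarithm cannot be removed. We use a different argument, which compares an optimal encoder with those obtained by reweighting one letter. The resulting bound depends on $\alpha$ alone.

The constant in this bound is the mean entropy of $\mathrm{PD}(\alpha,0)$, the law of the low-temperature Gibbs weights of the random energy model [7,8]. The connection between that model and *random* codes is classical [9,10], and it rests on the independence of the codewords. An EIB minimizer is a fixed object with no such independence. We show that it obeys the same law nevertheless. Our contributions are the following:

- We prove sharp, dimension-free bounds on the noise entropy of EIB and on its advantage over DIB.
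- For Gaussian-smoothed memoryless sources, we prove the Poisson–Dirichlet law for every local minimizer whose loss is within $o(n)$ of the optimum in dimension $n$. We also determine its sensitivity to input shifts.
- For the same sources, we find the dependence of the optimal value on $\alpha$ up to $o(1)$, and we show that $\alpha$ can be changed after training.

## 2. Problem Formulation

Logarithms are natural. A source is a pair $(X,Y)$ on standard Borel spaces with $I(X;Y)<\infty$. We fix $\beta>1$. An encoder $p(t|x)$ has a finite output alphabet and generates $T$ with $Y\leftrightarrow X\leftrightarrow T$. Letters of probability zero are ignored. Let $L^*_{\alpha,K}$ be the least value of (1) on $K$ letters, and let $L^*_\alpha=\inf_K L^*_{\alpha,K}$.

An encoder on $K$ letters is a *minimizer* if it attains $L^*_{\alpha,K}$. Minimizers exist for every $K$ (Lemma A1). An encoder is a *local minimizer* if no encoder on the same alphabet that is sufficiently close to it, uniformly in $(t,x)$, has smaller loss.

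We call $T_1,T_2,\dots$ *replicas* if they are drawn independently from $p(\cdot|X)$ with the same $X$. We write $W=p(T|X)$, so that $H(T|X)=-E\log W$. With $\gamma$ denoting Euler's constant, put

$$G(\alpha)=\log\Gamma(1-\alpha)-\gamma\alpha,\qquad G'(\alpha)=\psi(1)-\psi(1-\alpha).$$

If $\tau_1<\tau_2<\cdots$ are the points of a unit-rate Poisson process, $\mathrm{PD}(\alpha,0)$ is the law of the sequence $\tau_i^{-1/\alpha}/\sum_j\tau_j^{-1/\alpha}$, $i\ge1$ [11].

**Definition 1** (Smoothed source). *Let $a=\beta-1$. A smoothed source in $\mathbb R^n$ is*

$$X=S+N/\sqrt a,\qquad Y=X+Z,$$

*where $S,N,Z$ are independent, $N$ and $Z$ are standard Gaussian, and the coordinates of $S$ are i.i.d. from a fixed nondegenerate law with finite variance.*

This includes $X\sim\mathcal N(0,\sigma^2I)$ for all $\beta>1+\sigma^{-2}$, which is the whole range in which IB is nontrivial for that source [4]. It also includes coordinates that are finite Gaussian mixtures with component variances above $1/a$. The IB value is attained by the possibly continuous representation $T=S$ (Lemma A3). We write

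$$\nu=E\,\mathrm{Var}(S_1|X_1)>0 .$$

## 3. Main Results

### 3.1. Noise Entropy of EIB

The strong functional representation lemma [5] states that if $I=I(X;T)<\infty$, then $T$ can be written as a function of $X$ and an independent variable $\Omega$, with $H(T|\Omega)\le I+\log(I+1)+c_0$. Here $c_0$ is an absolute constant, and $T$ need not be discrete.

**Proposition 1** (The bound from previous work). *Every minimizer satisfies*

$$(1-\alpha)H(T|X)\le\log(I(X;T)+1)+c_0 .$$

**Proof.** Take $\Omega$ independent of $(X,Y)$. Then $I(Y;T|\Omega)\ge I(Y;T)$, so some value of $\Omega$ gives a deterministic encoder $p'$ with

$$L_0(p')\le L_1(p)+\log(I(X;T)+1)+c_0. \tag{2}$$

For a minimizer, $L_1(p)+(1-\alpha)H(T|X)=L_\alpha(p)\le L_0(p')$. □

Our bound rests on the following inequality, in which neither $Y$ nor $\beta$ appears.

**Lemma 1.** *Let $0<\alpha<1$. For a minimizer, every letter $t$ and every $\lambda\in\mathbb R$ satisfy*

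$$\alpha\,E\log\big(1+(e^{\lambda}-1)p(t|X)\big)\le\log\big(1+(e^{\alpha\lambda}-1)p(t)\big). \tag{3}$$

*For a local minimizer, (3) holds for all sufficiently small $|\lambda|$.*

**Theorem 1** (Dimension-free noise bound). *Let $0<\alpha<1$. For every source:*

*(a) Every local minimizer satisfies $P(T_1\ne T_2)\le\alpha$.*

*(b) Every minimizer satisfies $H(T|X)\le G'(\alpha)$, and*

$$E\,W^{-u}\le\frac{\Gamma(1-\alpha-u)}{\Gamma(1-\alpha)\Gamma(1-u)},\qquad 0<u<1-\alpha. \tag{4}$$

*(c) For $0\le\alpha'<\alpha$, we have $0\le L^*_{\alpha'}-L^*_\alpha\le G(\alpha)-G(\alpha')$.*

The proofs are in Appendix A.1. Part (a) is the second-order term of (3), and part (b) follows by integrating (3) over all positive tilts.

The generalization bound of [3] is expressed through $H(T)$, while IB controls $I(X;T)$. By Theorem 1, these two quantities differ by at most $G'(\alpha)$ at an EIB minimizer, however large they are.

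### 3.2. The Poisson–Dirichlet Law in High Dimension

**Theorem 2** (Limit law). *Consider a smoothed source and fix $0<\alpha<1$. For each $n$, let $p_n$ be a local minimizer with $L_\alpha(p_n)\le L^*_\alpha+o(n)$. As $n\to\infty$:*

*(a) The weights $p_n(\cdot|X)$, sorted in decreasing order, converge in finite-dimensional distribution to $\mathrm{PD}(\alpha,0)$. Also, $P(T_1\neq T_2)\to\alpha$.*

*(b) The encoder has a $C^1$ version, and $\frac1nE|\nabla_x\log p_n(T|X)|^2\to a^2\nu/\alpha$.*

*(c) If the $p_n$ are minimizers, then $H(T|X)\to\psi(1)-\psi(1-\alpha)$.*

We outline the argument here and give the complete proof in Appendix A.2. Near-optimality assigns a center $C_l\in\mathbb R^n$ to each replica $T_l$. Let $\Delta_{12}=|C_1-C_2|^2/(2n\nu)$, which vanishes when $T_1=T_2$. We combine three facts:

1. Integration by parts gives $E\Delta_{12}\to\alpha$.
2. Counting pairs of letters gives $\Delta_{12}\le1+o(1)$ with high probability.
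3. Local optimality gives $P(T_1\ne T_2)\le\alpha$.

Together they force $\Delta_{12}\approx\mathbf 1\{T_1\ne T_2\}$. Integration by parts with more replicas then determines the law of all their coincidences.

Several ingredients come from other settings. The integration-by-parts relations are first-moment Ghirlanda–Guerra identities [12]. That such identities characterize Poisson–Dirichlet weights is due to Talagrand, and the second fact plays the role of his positivity principle; see [13] for both. To construct the centers, we use the estimation-theoretic proof of the entropy power inequality [14] and condition on a weak Gaussian observation, as in stochastic localization [15].

Part (b) bears on the representation discrepancy of [3]. The quantity in (b) is the Fisher information of the encoder with respect to shifts of its input. For the IB solution $T=S$, the gradient is $a(S-E[S|X])$, so the corresponding value is $a^2\nu$. In this local sense, EIB is $1/\alpha$ times as sensitive as IB.

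### 3.3. Optimal Values and the Choice of $\alpha$

Given a minimizer $p$ at $\alpha$, define its tempered version by $p^{[\alpha']}(t|x)\propto p(t|x)^{\alpha/\alpha'}$. For $\alpha'=0$, this means choosing a most probable letter.

**Theorem 3** (One solution for all $\alpha<1$). *Consider a smoothed source and fix $0<\alpha<1$. As $n\to\infty$:*

*(a) $L^*_0-L^*_\alpha\to G(\alpha)$, whereas $L^*_\alpha-L^*_1\to\infty$.*

*(b) If $p_n$ are minimizers with $L_\alpha(p_n)=L^*_\alpha+o(1)$, then for every fixed $\alpha'\in[0,1)$,*

$$L_{\alpha'}\big(p_n^{[\alpha']}\big)=L^*_{\alpha'}+o(1).$$

These errors are in total nats, although the losses themselves are of order $n$. Strouse and Schwab [2] remark that hardening a converged IB encoder usually gives a suboptimal DIB encoder. By part (b), hardening an EIB minimizer is asymptotically exact for smoothed sources.

**Corollary 1** (Sharpness). *For every $\beta>1$, the constants $G'(\alpha)$ and $G(\alpha)-G(\alpha')$ in Theorem 1 are the best possible, even when $X$ and $Y$ are restricted to finite alphabets.*

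Both results are proved in Appendix A.3.

## 4. Numerical Illustration

Table 1 evaluates the closed forms above and involves no simulation. Even at $\alpha=0.9$, the optimal EIB value is within 1.74 nats of the optimal DIB value for every source.

**Table 1.** Universal bounds, which are also the limits for smoothed sources.

| $\alpha$ | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|
| $P(T_1=T_2)$ is at least | 0.75 | 0.5 | 0.25 | 0.1 |
| $H(T\mid X)$ is at most (nats) | 0.509 | 1.386 | 3.650 | 9.847 |
| $L_0^*-L_\alpha^*$ is at most (nats) | 0.059 | 0.284 | 0.855 | 1.733 |

## 5. Conclusions and Future Work

For fixed $\alpha<1$, EIB uses a bounded amount of noise and its value stays within a constant of DIB. On high-dimensional smoothed sources it reaches both bounds, and the limiting law of its weights depends on neither the source nor $\beta$.

Our results concern the population objective (1) with discrete representations. They do not cover the continuous variational loss in [3], and they do not compare target-domain errors. We have not proved convergence rates in Theorems 2 and 3. The regime in which $\alpha\to1$ with the dimension remains open, as does the limit law for discrete memoryless sources, where our integration by parts is unavailable.

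## Appendix A. Missing Proofs

### Appendix A.1. Noise Bound

**Lemma A1.** *Minimizers exist for every $K$ and $\alpha$. If $H_b$ is the noise entropy of any minimizer on $K$ letters at parameter $b$, then*

$$L^*_{\alpha',K}-L^*_{\alpha,K}=\int_{\alpha'}^{\alpha}H_b\,db. \tag{A1}$$

**Proof.** A minimizing sequence has a weak-* convergent subsequence in $L^\infty(P_X)^K$. Along it, $p(t)$ converges. So does $p(t|y)$ for almost every $y$, because $P_{XY}\ll P_X\otimes P_Y$. Hence $H(T)$ and $I(Y;T)$ converge. The functional $-H(T|X)$ is convex and $L^2$-continuous, hence weakly lower semicontinuous. The limit is therefore a minimizer.

The map $b\mapsto L^*_{b,K}$ is a minimum of affine functions with slopes in $[-\log K,0]$. It is Lipschitz, and its derivative is $-H_b$ wherever it exists. □

For an encoder $p$, define

$$\phi_t(x)=\log p(t)+\beta\,E\Big[\log\frac{p(t|Y)}{p(t)}\,\Big|\,X=x\Big].$$

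This function is bounded above and may equal $-\infty$. For another encoder $p'$ on the same letters, with output $T'$, write $D(p'\|p)=E\,D(p'(\cdot|X)\|p(\cdot|X))$. The next lemma is the usual variational argument behind the iterations of [1–3].

**Lemma A2.** *Let $0<\alpha<1$. A local minimizer satisfies $p(t|x)\propto e^{\phi_t(x)/\alpha}$ almost everywhere, and for every $p'$,*

$$L_\alpha(p')-L_\alpha(p)\le\alpha D(p'\|p)-D(P_{T'}\|P_T). \tag{A2}$$

**Proof.** Let $F(p')=-E\phi_{T'}(X)-\alpha H(T'|X)$. We have

$$H(T')=-E\log p(T')-D(P_{T'}\|P_T),\qquad I(Y;T')\ge E\log\frac{p(T'|Y)}{p(T')}.$$

The gap in the inequality is an average of the divergences $D(P_{Y|T'=t}\|P_{Y|T=t})$. Thus

$$L_\alpha(p')\le F(p')-D(P_{T'}\|P_T),\qquad L_\alpha(p)=F(p).$$

Let $\Lambda=\sum_te^{\phi_t/\alpha}$ and $\pi(t|x)=e^{\phi_t(x)/\alpha}/\Lambda(x)$. The variable $\log\Lambda(X)$ is integrable, since it is bounded above and is at least $\phi_T(X)/\alpha$. Then

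$$F(p')=\alpha D(p'\|\pi)-\alpha E\log\Lambda(X).$$

If $p\ne\pi$ with positive probability, convexity gives $F((1-\delta)p+\delta\pi)<F(p)$ for all small $\delta>0$. This contradicts local minimality. Hence $p=\pi$, and (A2) follows. □

**Proof of Lemma 1.** Let $p'(s|x)\propto p(s|x)e^{\lambda\mathbf 1\{s=t\}}$. This encoder tends uniformly to $p$ as $\lambda\to0$. Direct calculation and the Donsker–Varadhan inequality give, respectively,

$$D(p'\|p)=\lambda P(T'=t)-E\log\big(1+(e^\lambda-1)p(t|X)\big),$$

$$D(P_{T'}\|P_T)\ge\alpha\lambda P(T'=t)-\log\big(1+(e^{\alpha\lambda}-1)p(t)\big).$$

Substitute these into (A2), whose left side is nonnegative. □

**Proof of Theorem 1.** (a) Expand (3) at $\lambda=0$. The first-order terms agree, and the second-order terms give

$$E\big[p(t|X)(1-p(t|X))\big]\le\alpha\,p(t)(1-p(t)).$$

Now sum over $t$.

(b) Put $z=e^\lambda-1>0$ and $g(z)=\log(1+z)/z$. Bound the right side of (3) using $\log(1+x)\le x$, and sum over $t$. This gives

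$$E\,g(zW)\le\frac{(1+z)^\alpha-1}{\alpha z}.$$

Let $B\sim\mathrm{Beta}(1-\alpha,\alpha)$. Euler's integral gives $E(1+zB)^{-1}=(1+z)^{\alpha-1}$. Integrating this identity in $z$ shows that the right side above equals $E\,g(zB)$.

For $0<u<1$ and $w>0$, we have $\int_0^\infty g(zw)z^{u-1}dz=c_uw^{-u}$ with $0<c_u<\infty$. Tonelli's theorem therefore gives $EW^{-u}\le EB^{-u}$, which is (4). By Jensen's inequality, $H(T|X)\le u^{-1}\log EW^{-u}$. Letting $u\downarrow0$ in (4) gives $H(T|X)\le G'(\alpha)$.

(c) Insert (b) into (A1) and let $K\to\infty$. □

### Appendix A.2. Poisson–Dirichlet Law

Throughout this subsection the source is smoothed. For random vectors, $A\simeq B$ means $E|A-B|^2=o(n)$. A random scalar is $o_1(n)$ if its expected absolute value is $o(n)$. The vectors $Z',Z_U,Z_V$ are standard Gaussian and independent of each other, the source and the replicas.

We use five standard facts.

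- **(F1)** If $E|X|^2<\infty$, then $\frac{d}{dr}I(X;\sqrt rX+Z')=\frac12E|X-E[X|\sqrt rX+Z']|^2$ [16].
- **(F2)** The quadratic Wasserstein distance satisfies $W_2^2(P,\mathcal N(\mu,I/q))\le\frac2qD(P\|\mathcal N(\mu,I/q))$ [17].
- **(F3)** The minimum mean squared error of a real variable $X_1$ given $V_1=X_1+Z_1'/\sqrt r$ is $1/r-J(V_1)/r^2$, where $J(\cdot)$ is Fisher information [16]. Also, $J(V_1)\to J(X_1)$ as $r\to\infty$, because Fisher information is lower semicontinuous and does not increase under convolution.
- **(F4)** For a centered isotropic Gaussian $\zeta\in\mathbb R^n$, a fixed $v\ne0$ and $0<\omega<1$, we have $P(\cos(\zeta,v)\ge\omega)\le(1-\omega^2)^{(n-1)/2}$.
- **(F5)** In the $(\alpha,0)$ Chinese restaurant process, element $k+1$ joins a given block of size $j$ with probability $(j-\alpha)/k$. Its sorted block frequencies have law $\mathrm{PD}(\alpha,0)$. Sorted random weights converge in finite-dimensional distribution if the partitions generated by $k$ replicas converge for every $k$ [18, Chapters 2 and 3].

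Let $J=J(X_1)$ and $\rho=-(\log p_{X_1})'$. Scalar functions act on vectors coordinatewise. Applying (F3) to $S_1$ gives

$$a-J=a^2\nu>0. \tag{A3}$$

Finally, put $n\ell=I(X;S)-\beta I(Y;S)$.

**Lemma A3** (Gaussian posteriors). *We have $n\ell\le L_1^*\le L_0^*\le n\ell+O(\log n)$. Suppose that $L_1(p_n)\le n\ell+o(n)$. Then there is $\epsilon=\epsilon_n\to0$ such that, with*

$$U=\sqrt\epsilon X+Z_U,\qquad c(t,u)=E[X|T=t,U=u],\qquad C=c(T,U),$$

*we have*

$$E\,D\big(P_{X|T,U}\,\|\,\mathcal N(C,I/a)\big)=o(n), \tag{A4}$$

$$E[X|T,Y]\simeq(aC+Y)/\beta. \tag{A5}$$

**Proof.** Applying (2) to the representation $S$ gives a deterministic encoder of finite entropy with loss at most $n\ell+O(\log n)$. Merging all but finitely many letters changes its loss arbitrarily little. This proves the upper bound.

For any encoder, let $O_r=\sqrt rX+Z'$. With $h$ denoting differential entropy, define $M$ and $A$ by

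$$nM(r)=E|X-E[X|T,O_r]|^2,\qquad h(X|T,O_r)=\frac n2\log\frac{2\pi e}{A(r)}.$$

By (F1), applied given $T$, we have $A'=AM$. The Gaussian maximum-entropy bound gives $AM\ge1$. Hence $A(1)=A(0)+1+\delta$, where $\delta=\int_0^1(AM-1)\,dr\ge0$.

The Markov property gives $L_1=-aI(X;T)+\beta I(X;T|Y)$. For $T=S$ we have $A(r)=a+r$. Subtracting the two losses,

$$\frac2n(L_1-n\ell)=\beta\log\frac{A(0)+1+\delta}{\beta}-a\log\frac{A(0)}a .$$

The function $x\mapsto\beta\log\frac{x+1}\beta-a\log\frac xa$ vanishes at $a$ and has derivative $\frac{x-a}{x(x+1)}$. Thus $L_1\ge n\ell$. Under the hypothesis, $A(0)\to a$ and $\delta\to0$, so $A(r)\to a+r$ uniformly on $[0,1]$.

Let $\eta=\sqrt\delta+1/n$. Every subinterval of $[0,1]$ of length $\eta$ contains a point where $AM\le1+\eta$. Choose such a point $\epsilon\in(0,\eta]$. Then $M(\epsilon)\to1/a$, and the left side of (A4) equals

$$\frac n2\Big[\log\frac{A(\epsilon)}a-1+aM(\epsilon)\Big]=o(n).$$

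Choosing such a point in $[1-\eta,1]$, and using that $M$ is nonincreasing, gives $M(1)\le1/\beta+o(1)$. Since $M\le\mathrm{Var}(X_1)$, we also have

$$M(1+\epsilon)\ge\frac1{A(1+\epsilon)}\ge\frac{e^{-\epsilon\mathrm{Var}(X_1)}}{A(1)}=\frac1\beta-o(1).$$

The estimator $E[X|T,U,Y]$ has mean squared error $nM(1+\epsilon)$. The two sides of (A5) are functions of $(T,U,Y)$, with errors $nM(1)$ and $n(a^2M(\epsilon)+1)/\beta^2$. Both errors are at most $n/\beta+o(n)$. By orthogonality, both sides are $\simeq E[X|T,U,Y]$. □

**Lemma A4.** *Fix $q>0$. Let $\mu$ be a function of an observation $O$, and suppose that $E\,D(P_{X|O}\|\mathcal N(\mu,I/q))=o(n)$. On an enlarged probability space, $X\simeq\mu+\xi/\sqrt q$ for a standard Gaussian $\xi$ independent of $O$. Moreover,*

$$|X-\mu|^2=\frac nq+o_1(n),\qquad\log p(X|O)=-\frac n2\log\frac{2\pi e}q+o_1(n),$$

*and $\langle X-\mu,w\rangle=o_1(n)$ for every function $w$ of $O$ with $E|w|^2=O(n)$.*

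**Proof.** The coupling is (F2), applied given $O$. The statements about the norm and the inner product follow by Cauchy–Schwarz. The general bound

$$E_P\Big|\log\frac{dP}{dQ}\Big|\le D(P\|Q)+2 \tag{A6}$$

allows us to replace $\log p(X|O)$ by the Gaussian log-density, with error $o_1(n)$. □

From now on, assume the hypotheses of Theorem 2. Since $L_\alpha=L_1+(1-\alpha)H(T|X)$, Lemma A3 gives

$$L_1(p_n)=n\ell+o(n),\qquad H(T|X)=o(n). \tag{A7}$$

In particular, (A4) and (A5) hold. Using the same $U$ for all replicas, define

$$C_l=c(T_l,U),\qquad\Delta_{ll'}=\frac{|C_l-C_{l'}|^2}{2n\nu},\qquad\bar C=E[C|X,U].$$

**Lemma A5** (Replica identity). *The encoder has a $C^1$ version, and*

$$\nabla_x\log p(T|X)\simeq\frac a\alpha(C-\bar C). \tag{A8}$$

*For fixed $k$ and any $f=f_n(T_1,\dots,T_k)\in[0,1]$,*

$$E\Big[f\Big(k\Delta_{1,k+1}-\sum_{l=2}^k\Delta_{1l}\Big)\Big]=\alpha\,Ef+o(1). \tag{A9}$$

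**Proof.** *Step 1: the gradient.* Differentiating the Gaussian kernel gives

$$\nabla_y\log p(t|y)=E[X|T=t,Y=y]-E[X|Y=y].$$

For fixed $n$, this grows at most linearly in $y$. Indeed, conditioning on $Y=y$ reweights a law by a decreasing function of $|X-y|$, so it cannot increase the mean of $|X-y|$. We may therefore differentiate $\phi_t$ under the expectation. It is $C^1$, with a gradient of at most linear growth.

Averaging (A5) over $Z$ gives $\nabla\phi_T(X)\simeq aC+w(X)$, where $w$ does not depend on $T$. By Lemma A2,

$$\nabla_x\log p(T|X)=\frac1\alpha\big(\nabla\phi_T(X)-E[\nabla\phi_T(X)|X,U]\big),$$

and (A8) follows.

*Step 2: the score of the source.* We claim that

$$\langle\rho(X),X-C\rangle=nJ/a+o_1(n). \tag{A10}$$

Let $\chi$ be smooth and compactly supported, and let $X'=C+\xi/\sqrt a$ be given by Lemma A4. Given $(T,U)$, the variables $\chi(X_i')(X_i'-C_i)-\chi'(X_i')/a$ are independent and have bounded variance. They are centered, by Gaussian integration by parts, so their sum is $o_1(n)$.

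Since $\chi$ and $\chi'$ are bounded and Lipschitz, replacing $X'$ by $X$ changes this sum by $o_1(n)$. The law of large numbers now gives

$$\langle\chi(X),X-C\rangle=\frac naE\chi'(X_1)+o_1(n)=\frac naE[\chi(X_1)\rho(X_1)]+o_1(n).$$

Approximating $\rho$ by $\chi$ in $L^2(P_{X_1})$ and using Cauchy–Schwarz proves (A10).

*Step 3: integration by parts.* Consider the vector field

$$\Psi(x,u)=\sum_{t_1,\dots,t_k}f(t_1,\dots,t_k)\prod_{l=1}^kp(t_l|x)\,\big(x-c(t_1,u)\big).$$

Its product with the density of $(X,U)$ is $C^1$ in $x$. By Cauchy–Schwarz, this product and its $x$-divergence are integrable, so the divergence integrates to zero. That is,

$$E\big[f\langle\rho(X)-\sqrt\epsilon Z_U,X-C_1\rangle\big]=nEf+\sum_{l=1}^kE\big[f\langle X-C_1,\nabla_x\log p(T_l|X)\rangle\big].$$

The term containing $\sqrt\epsilon$ is $o(n)$. Insert (A3), (A8) and (A10). Since $\bar C=E[C_{k+1}|X,U,T_1,\dots,T_k]$, we obtain

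$$na\nu\,Ef=\frac a\alpha\sum_{l=1}^kE\big[f\langle X-C_1,C_{k+1}-C_l\rangle\big]+o(n).$$

Each $|X-C_l|^2$ equals $n/a+o_1(n)$. Hence

$$\langle X-C_1,C_l-C_1\rangle=\tfrac12|C_l-C_1|^2+o_1(n)=n\nu\Delta_{1l}+o_1(n).$$

Substituting gives (A9). □

**Lemma A6** (Diameter bound). *$E(\Delta_{12}-1)_+\to0$.*

**Proof.** For $r>0$, put

$$V=X+Z_V/\sqrt r,\qquad\zeta=X-E[X|V],\qquad m=E\zeta_1^2 .$$

By (F3) and (A3),

$$(a+r)^2m-(a+r)\longrightarrow a^2\nu\qquad(r\to\infty). \tag{A11}$$

Since $m\sim1/r$, we may fix $r$ so large that $\theta^2=1-\frac1{(a+r)m}$ lies in $(0,1/2)$. Take $\theta>0$, and put

$$\kappa=\tfrac12\log(2\pi em)-h(X_1|V_1)\ge0.$$

*Step 1: the selected letter makes a fixed angle with $\zeta$.* Let

$$\mu_t=\frac{a\,c(t,U)+rV}{a+r},\qquad v_t=\mu_t-E[X|V].$$

The posterior of the prior $\mathcal N(C,I/a)$ after observing $V$ is $\mathcal N(\mu_T,I/(a+r))$. By (A4) and the chain rule for relative entropy, Lemma A4 applies with $O=(T,U,V)$, $\mu=\mu_T$ and $q=a+r$.

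Now $\zeta=v_T+(X-\mu_T)$, the two summands have inner product $o_1(n)$, and $|\zeta|^2=nm+o_1(n)$. Therefore

$$|v_T|^2=n\theta^2m+o_1(n),\qquad\cos(\zeta,v_T)\to\theta\ \text{ in probability}. \tag{A12}$$

*Step 2: the selected letter lies in a short list.* We have $I(X;U|V)\le I(X;U)\le n\epsilon\mathrm{Var}(X_1)/2=o(n)$. By (A6) and the law of large numbers,

$$\log p(X|U,V)=-n\,h(X_1|V_1)+o_1(n). \tag{A13}$$

Bayes' rule gives

$$p(T|U,V)=\frac{p(T|X)\,p(X|U,V)}{p(X|T,U,V)}.$$

Using (A7), (A13) and Lemma A4, we find that $-\frac1n\log p(T|U,V)$ converges in probability to

$$R=h(X_1|V_1)-\frac12\log\frac{2\pi e}{a+r}=-\frac12\log(1-\theta^2)-\kappa.$$

Fix $\eta>0$. With probability tending to one, $T$ belongs to the list

$$\mathcal L=\{t:p(t|U,V)\ge e^{-n(R+\eta)}\},$$

which has at most $e^{n(R+\eta)}$ elements.

*Step 3: obtuse pairs do not occur.* Fix $0<\omega<\theta$. Let $\mathcal E$ be the event that some $t,t'\in\mathcal L$, with $v_t,v_{t'}\neq0$, satisfy

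$$\langle v_t,v_{t'}\rangle\le0,\qquad\cos(\zeta,v_t)\ge\omega,\qquad\cos(\zeta,v_{t'})\ge\omega.$$

For such a pair, $v_t/|v_t|+v_{t'}/|v_{t'}|$ is nonzero and has length at most $\sqrt2$. Its cosine with $\zeta$ is therefore at least $\sqrt2\,\omega$.

Let $Q$ be the law under which $(U,V)$ is unchanged and $\zeta\sim\mathcal N(0,mI)$ is independent of $(U,V)$. The list and the vectors $v_t$ depend only on $(U,V)$, so (F4) gives

$$Q(\mathcal E)\le e^{2n(R+\eta)}(1-2\omega^2)^{(n-1)/2}.$$

Under the true law $P$ of $(\zeta,U,V)$, (A13) gives $\log\frac{dP}{dQ}=n\kappa+o_1(n)$. Hence

$$P(\mathcal E)\le o(1)+e^{n(\kappa+2R+3\eta)}(1-2\omega^2)^{(n-1)/2}.$$

As $\eta\downarrow0$ and $\omega\uparrow\theta$, the exponential rate of the last term tends to

$$\frac12\log\frac{1-2\theta^2}{(1-\theta^2)^2}-\kappa<0.$$

Thus $P(\mathcal E)\to0$ for suitable $\eta$ and $\omega$.

*Step 4: conclusion.* Steps 1 and 2 apply to both replicas. With probability tending to one, we therefore have $\langle v_{T_1},v_{T_2}\rangle>0$, and so

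$$\frac{a^2}{(a+r)^2}|C_1-C_2|^2=|v_{T_1}-v_{T_2}|^2\le|v_{T_1}|^2+|v_{T_2}|^2 .$$

By (A12), $\Delta_{12}$ is at most $\big((a+r)^2m-(a+r)\big)/(a^2\nu)$, up to an error that tends to zero in probability. Since $r$ can be arbitrarily large, (A11) shows that $(\Delta_{12}-1)_+\to0$ in probability. Finally,

$$|C_1-C_2|^2\le2|X-C_1|^2+2|X-C_2|^2=4n/a+o_1(n),$$

so the variables $\Delta_{12}$ are uniformly integrable. □

**Proof of Theorem 2.** Taking $k=1$ and $f=1$ in (A9) gives $E\Delta_{12}\to\alpha$. Let $\Xi=\Delta_{12}-\mathbf 1\{T_1\ne T_2\}$. Since $\Delta_{12}=0$ when $T_1=T_2$, Lemma A6 gives $E\,\Xi_+\to0$. Theorem 1(a) gives $\liminf E\,\Xi\ge0$. Hence $E|\Xi|\to0$.

We may therefore replace each $\Delta_{1l}$ in (A9) by $\mathbf 1\{T_1\ne T_l\}$. Let $\Pi_k$ be the partition of $\{1,\dots,k\}$ according to equality of replicas. Take $f=\mathbf 1\{\Pi_k=\pi\}$, where the block of $\pi$ containing 1 has size $j$. Then (A9) becomes

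$$P(\Pi_k=\pi,\ T_{k+1}=T_1)=\frac{j-\alpha}{k}\,P(\Pi_k=\pi)+o(1).$$

By exchangeability, the same holds for every block of $\pi$. Induction on $k$ and (F5) prove (a).

For (b), use (A8) and $E|C-\bar C|^2=\frac12E|C_1-C_2|^2=n\nu\alpha+o(n)$.

For (c), note that

$$EW^k=P(T_1=\dots=T_{k+1})\longrightarrow\prod_{j=1}^k\frac{j-\alpha}j .$$

These are the moments of $B\sim\mathrm{Beta}(1-\alpha,\alpha)$, so $W\to B$ in distribution. Fatou's lemma gives $\liminf H(T|X)\ge-E\log B=G'(\alpha)$. Theorem 1(b) gives the reverse inequality. □

### Appendix A.3. Optimal Values

**Proof of Theorem 3.** (a) Choose $K_n$ such that $L^*_{b,K_n}\le L^*_b+1/n$ for $b=0$ and $b=\alpha$. For every $b\in(0,1)$, Lemma A3 gives

$$L^*_{b,K_n}\le L^*_{0,K_n}\le L^*_b+O(\log n).$$

Theorem 2(c) thus applies to the minimizers on $K_n$ letters, and $H_b\to G'(b)$ for every $b\in(0,1)$. Since $0\le H_b\le G'(b)$, dominated convergence in (A1) gives $L_0^*-L_\alpha^*\to G(\alpha)$.

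For $\alpha<b<1$, it follows that $\liminf(L_\alpha^*-L_1^*)\ge G(b)-G(\alpha)$. The right side tends to infinity as $b\uparrow1$.

(b) For a sorted weight sequence $w$, put $\Phi(w)=\log\|(w_i^\alpha)_i\|_{1/\alpha'}$, using the supremum norm when $\alpha'=0$. Dropping the last term of (A2) gives

$$L_{\alpha'}(p')\le L_\alpha(p)-\alpha E\log p(T'|X)-\alpha'H(T'|X).$$

For $p'=p^{[\alpha']}$, this reads

$$L_{\alpha'}\big(p^{[\alpha']}\big)\le L_\alpha(p)-E\,\Phi(p(\cdot|X)). \tag{A14}$$

The function $\Phi$ is lower semicontinuous under coordinatewise convergence. The negative part of $\Phi(p_n(\cdot|X))$ is at most $-\alpha\log W$, which is uniformly integrable by (4). Theorem 2(a) therefore gives

$$\liminf_nE\,\Phi(p_n(\cdot|X))\ge E\log\|(1/\tau_i)_i\|_{1/\alpha'}-E\log\|(1/\tau_i)_i\|_{1/\alpha}.$$

To evaluate the right side, let $\Sigma=\sum_i\tau_i^{-1/b}$ for $0<b<1$. Campbell's formula gives $Ee^{-\lambda\Sigma}=\exp(-\Gamma(1-b)\lambda^b)$. If $\mathsf e$ is an independent unit exponential variable, then $\Gamma(1-b)(\mathsf e/\Sigma)^b$ is also unit exponential. Taking expected logarithms gives

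$$E\log\|(1/\tau_i)_i\|_{1/b}=\gamma+G(b).$$

This also holds for $b=0$, since $-E\log\tau_1=\gamma$. By (A14) and part (a),

$$L_{\alpha'}\big(p_n^{[\alpha']}\big)\le L_\alpha^*+G(\alpha)-G(\alpha')+o(1)=L^*_{\alpha'}+o(1).\qquad\square$$

**Proof of Corollary 1.** Fix a smoothed source and a dimension $n$. Let $X^{(j)},Y^{(j)}$ be nested finite quantizations that generate the Borel $\sigma$-fields, and let $L_b^{(j)}$ be the optimal value for the quantized pair. An encoder of $X^{(j)}$ is also an encoder of $X$, so data processing gives $L_b^{(j)}\ge L_b^*$.

Conversely, given an encoder $p$ of $X$, let $p^{(j)}=E[p(\cdot|X)|X^{(j)}]$. It has the same output law as $p$ and at least the same noise entropy. By martingale convergence, its conditional output law given $Y^{(j)}$ tends to $p(\cdot|Y)$ in $L^1$. Hence $L_b^{(j)}\to L_b^*$. By Theorem 3(a), finite sources therefore approach equality in Theorem 1(c).

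For any minimizer on $K$ letters,

$$(\alpha-\alpha')H(T|X)=L_{\alpha'}(p)-L_\alpha(p)\ge L^*_{\alpha'}-L^*_{\alpha,K}.$$

Taking $K$ large, the supremum of $H(T|X)$ over finite sources is at least $(G(\alpha)-G(\alpha'))/(\alpha-\alpha')$. Let $\alpha'\uparrow\alpha$. □
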